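\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\M}{\mathcal M}
\newcommand{\Msa}{\mathcal M_{\mathrm{sa}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\scal}[2]{\left\langle#1,#2\right\rangle}

\title{Hilbert manifolds of quantum states based on\\
deformed exponentials with linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Hilbert manifold of faithful normal states on any von Neumann algebra with a faithful normal reference state. No trace is required. The chart is a non-commutative form of the Kaniadakis logarithm, and in the commutative case the manifold is the one of L.~Montrucchio and G.~Pistone. It is dense in the normal states, its differentiable curves are differentiable in quadratic mean, and its tangent spaces are dense in the fibers of the Hilbert bundle. The quantum $\alpha$-divergences, Araki's relative entropy included, are finite on it for $-1/3\le\alpha\le4/3$, and in general for no other $\alpha$. In the interior of this range their second-order terms are the Wigner-Yanase-Dyson and Bogoliubov-Kubo-Mori metrics. We also extend the balanced chart of N.J.~Newton to a bijection, with Lipschitz inverse, from a convex set of states containing our manifold onto a Hilbert space. Differentiability is not claimed for this second chart.
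\end{abstract}

\section{Introduction}\label{sec:intro}

The object of this paper is the set of faithful normal states of a von Neumann algebra $\M$, seen from the point of view of Information Geometry \cite{AN}. When $\M=L^\infty(\mu)$, these states are the positive probability densities, and two main kinds of non-parametric manifold are available. The exponential manifold of G.~Pistone and C.~Sempi \cite{PS} is modelled on Orlicz spaces. The manifold of N.J.~Newton \cite{N12,N16} is modelled on the Hilbert space $L^2_0(\mu)$, by centering the balanced logarithm $q-1+\log q$. One chart covers it, any two of its points have finite relative entropy, and the Fisher metric is defined everywhere.

L.~Montrucchio and G.~Pistone \cite{MP17,MP} carried the Hilbert construction over to a class of deformed exponentials, in the sense of J.~Naudts \cite{Na11}, which grow linearly at infinity. Their two leading examples are the inverse of the balanced logarithm and the exponential $y+\sqrt{1+y^2}$ of G.~Kaniadakis \cite{Ka}.

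The Orlicz approach has several non-commutative versions. R.F.~Streater \cite{St} and M.R.~Grasselli and R.F.~Streater \cite{GS} use relatively bounded perturbations of a Hamiltonian. A.~Jen\v cov\'a \cite{J06,J23} treats general algebras by completing the bounded observables in an exponential Orlicz norm. These are Banach manifolds. Non-commutative $L^p$ spaces were brought into the subject, for the study of connections, by P.~Gibilisco and T.~Isola \cite{GI}.

The Hilbert approach was taken up by J.~Naudts \cite{Na19}, who applied the deformed exponential to self-adjoint operators affiliated with the commutant. This produces states and a normalizing function, but no manifold. He identifies two obstacles: unbounded self-adjoint operators do not form a vector space, and the functions used in the commutative proofs are not operator monotone or operator convex. To our knowledge, no extension of the Hilbert manifold to non-tracial states has been published.

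We give such an extension for both leading examples. Let $\sigma$ be the density of a faithful normal state, and let $u$ range over the self-adjoint part of the Haagerup space $L^2(\M)$. Our model is
\begin{equation}\label{eq:model}
\rho(u)=\sigma^{1/4}\left(u+\sqrt{u^2+\sigma}\right)\sigma^{1/4}\ .
\end{equation}
The operators $u$ and $\sigma$ need not commute, so this is not a function of one observable. It is homogeneous in $(u,\sigma^{1/2})$, and for that reason it makes sense on algebras of every type. After normalization, Eq.~\eqref{eq:model} is a global parametrization of a dense set $\mathcal P(\sigma)$ of faithful states.

The main estimate, Theorem~\ref{th:div}, is that the quantum $\alpha$-divergences satisfy
\begin{equation*}
D_\alpha\big(\rho(u')\Vert\rho(u)\big)\le C\norm{u'-u}_{L^2}^2\ ,\qquad -\tfrac13\le\alpha\le\tfrac43\ ,
\end{equation*}
with an absolute constant $C$. The value $\alpha=1$ gives Araki's relative entropy. Outside this range the divergence can be infinite on $\mathcal P(\sigma)$. Theorem~\ref{th:bundle} shows that $\rho(u)^{1/2}$ is Gateaux-differentiable at every point and that the tangent spaces are dense in the Hilbert fibers, so the model is fully non-parametric. It also shows that, for $-1/3<\alpha<4/3$, the divergences generate the expected monotone metrics.

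Theorem~\ref{th:newton} deals with the balanced chart. It is a bijection onto a Hilbert space from a set $\mathcal N(\sigma)\supseteq\mathcal P(\sigma)$ which is convex and stable under channels, and on which the relative entropy is a scalar product. Here we prove Lipschitz regularity only.

Some ingredients are borrowed. The embedding $\xi\mapsto\sigma^{1/4}\xi\sigma^{1/4}$ is that of H.~Kosaki \cite{Ko}. For matrices and scalar $\sigma$, the map $u+\sqrt{u^2+\sigma}$ is a known smoothing function in semidefinite complementarity \cite{CT}, and the equation $\xi\eta+\eta\xi=2\sigma$ below also occurs in that literature \cite{MoP}. The integral formula in Prop.~\ref{prop:mod} is a classical device of modular theory \cite{vD}, and we use U.~Haagerup's reduction to finite algebras \cite{HJX}. The proof that the balanced chart is onto follows the idea of G.J.~Minty's theorem \cite{Mi}.

Sec.~\ref{sec:exp} contains the modular calculus and the first properties of the deformed exponential. The normalization is studied in Sec.~\ref{sec:family}, the divergences in Sec.~\ref{sec:div}, and the Hilbert bundle with its metrics in Sec.~\ref{sec:bundle}. The balanced chart is the subject of Sec.~\ref{sec:newton}.

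\section{Non-commutative deformed exponential}\label{sec:exp}

We write $\Msa$ for the self-adjoint part of $\M$ and $L^p$ for its Haagerup spaces; see \cite{Te,Hi} or \cite[\S1.2]{HJX}. They are subspaces of one $*$-algebra of measurable operators, whose product is continuous for convergence in measure, and H\"older's inequality holds. One has $L^\infty=\M$, while $L^1$ is identified with the predual through $\rho\mapsto\tr(\rho\,\cdot)$. A \emph{state} is a positive $\rho\in L^1$ with $\tr\rho=1$. The space $L^2$ has scalar product $\scal xy=\tr(x^*y)$ and norm $\norm{\cdot}$, and its positive cone is self-dual. For $\M=B(\ell^2)$ these spaces are the Schatten classes.

A positive element is \emph{faithful} if its support is $1$. The following standard facts are used freely.
\begin{itemize}
\item A faithful factor can be cancelled from either end of a vanishing product. If $x\in L^2_+$ is faithful, then $\M x$ and $x\M$ are dense in $L^2$, and $x^{1/2}\M_+x^{1/2}$ is dense in $L^2_+$.
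\item The square root $L^p_+\to L^{2p}_+$ is monotone and continuous. If $0\le x\le y$ in $L^p$, then $x^{1/2}=cy^{1/2}$ for a contraction $c\in\M$.
\item Faithful $x,y\in L^2_+$ have a positive, injective, self-adjoint \emph{relative modular operator} $\Delta=\Delta(x^2,y^2)$ on $L^2$. The space $\M y$ is a core for $\Delta^{1/2}$, and
\begin{equation*}
\Delta^{r}(ay)=x^{2r}ay^{1-2r}\quad(a\in\M,\ 0\le r\le\tfrac12)\ ,\qquad \Delta^{it}k=x^{2it}ky^{-2it}\ .
\end{equation*}
The maps $k\mapsto x^{it}ky^{-it}$ are isometries of every $L^p$.
\end{itemize}
For $F\ge0$, the symbol $\scal k{F(\Delta)k}$ denotes the integral, possibly infinite, of $F$ against the spectral measure of $\Delta$ at $k$.

\subsection{Modular calculus}

Division by a sum $x+y$ has to be replaced by the solution of an equation of the form $xz+zy=f$. We collect what is needed about such equations. Let $\beta(dt)=dt/(2\cosh\pi t)$, a measure on $\mathbb R$ of total mass $1/2$.

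\begin{proposition}\label{prop:mod}
Let $x,y\in L^2_+$ be faithful, $\Delta=\Delta(x^2,y^2)$, and $P=(1+\Delta^{1/2})^{-1}$.
\begin{enumerate}
\item\label{mod1} The vectors $xa+ay$, $a\in\M$, are dense in $L^2$, and $P(xa+ay)=ay$. The map $z\mapsto xz+zy$ is injective on $L^2$. It sends $Pk$ to $ky$ and $(1-P)k$ to $xk$.
\item\label{mod2} If $k\in\M$ or $k\in L^2$, and $z=\int x^{it}ky^{-it}\,\beta(dt)$, then
\begin{equation*}
x^{1/2}ky^{1/2}=xz+zy=\int x^{it}(xk+ky)y^{-it}\ \beta(dt)\ .
\end{equation*}
\item\label{mod3} Let $x_n\to x$ and $y_n\to y$ be faithful elements of $L^2_+$, with modular operators $\Delta_n$. Then $g(\Delta_n)\to g(\Delta)$ strongly for each bounded continuous $g$ on $]0,+\infty[$. In particular, if $k_n\to k$, the spectral measure of $\Delta_n$ at $k_n$ converges weakly to that of $\Delta$ at $k$.
\item\label{mod4} Let $\nu$ be a finite measure and $X,Y\in L^2(\nu;L^2)$, with $\int XX^*d\nu\le x^2$. The equation
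\begin{equation*}
xz+zy=\int XY\ d\nu
\end{equation*}
has a unique solution $z\in L^2$. It satisfies $\norm z\le\norm Y_{L^2(\nu;L^2)}$ and depends continuously on the data $(x,y,X,Y)$, subject to the stated conditions. The same holds for a right-hand side $\int YX^*d\nu$ with $\int XX^*d\nu\le y^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item We have $xa+ay=(1+\Delta^{1/2})ay$, and $\M y$ is a core. Injectivity follows from $\scal{xa+ay}z=\tr(a^*(xz+zy))$. The identity $x(Pk)+(Pk)y=ky$ is clear for $k=xa+ay$ and extends by density. Subtracting it from $xk+ky$ gives the last claim.

\item The Fourier transform of $\beta$ is $1/(2\cosh(\cdot/2))$, so that $\int\Delta^{it/2}\beta(dt)=\Delta^{1/4}P$. For $k\in\M$ this gives $zy=P(x^{1/2}ky^{1/2})$, and we apply $1+\Delta^{1/2}$. Multiplication by $y$ on the right yields the first equality for elements of $\M y$, hence for all of $L^2$. The second equality is immediate.

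\item The $P_n$ are contractions and $P_n(x_na+ay_n)=ay_n$, so $P_n\to P$ strongly. This proves the claim for continuous functions $\chi$ with compact support in $]0,+\infty[$. The vectors $\chi(\Delta)k$ are dense, and $g(\Delta_n)\chi(\Delta)k=(g\chi)(\Delta_n)k+o(1)$. The general case follows.

\item For $a\in\M$, the Cauchy-Schwarz inequality gives $\vert\tr(a\int XYd\nu)\vert\le\norm{ax}\norm Y$. Hence $\int XYd\nu=xk$ with $\norm k\le\norm Y$, and $z=(1-P)k$.

Let $(x_n,y_n,X_n,Y_n)\to(x,y,X,Y)$. Choose a simple $\M$-valued function $a$ with $\norm{Y-ay}<\varepsilon$. Then $\norm{Y_n-ay_n}<\varepsilon$ for large $n$. By linearity in $Y$, the bound just proved, and Item~\ref{mod1}, the solution $z_n$ is within $\varepsilon$ of $P_n\int X_na\,d\nu$. Likewise, $z$ is within $\varepsilon$ of $P\int Xa\,d\nu$. By Item~\ref{mod3}, $\limsup\norm{z_n-z}\le2\varepsilon$. The last statement follows by taking adjoints. \qedhere
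\end{enumerate}
\end{proof}

\subsection{The operator $\Exp$}

From now on a faithful state $\sigma$ is fixed, $\Omega=\sigma^{1/2}$, and $H$ is the real Hilbert space of self-adjoint elements of $L^2$. For $u\in H$ we put
\begin{equation*}
w=(u^2+\sigma)^{1/2}\ ,\qquad \xi=\Exp(u)=u+w\ .
\end{equation*}
Both depend continuously on $u$. Since $w\ge\Omega$ and $w\ge\vert u\vert$, the element $w$ is faithful and $\xi\ge0$. Moreover $\xi^2\le2u^2+2w^2\le4w^2$. Expanding the squares, we find
\begin{equation}\label{eq:jordan}
w\xi+\xi w=\xi^2+\sigma\ ,\qquad u\xi+\xi u=\xi^2-\sigma\ .
\end{equation}
A prime will mark the objects attached to a second point $u'$. From $w'^2-w^2=u'^2-u^2$ we get
\begin{equation}\label{eq:diff}
w'(\xi'-\xi)+(\xi'-\xi)w=\xi'(u'-u)+(u'-u)\xi\ .
\end{equation}
These identities take the place of the monotonicity and convexity arguments of the commutative theory.

\begin{proposition}\label{prop:exp}
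\begin{enumerate}
\item\label{exp1} $\Exp$ is injective and has faithful values. Its range consists of the $\xi\in L^2_+$ for which $\xi\eta+\eta\xi=2\sigma$ has a solution $\eta\in L^2$. It contains every $\xi\in H$ such that $\xi\ge\varepsilon\Omega$ for some $\varepsilon>0$.
\item\label{exp2} $\Exp\colon H\to H$ is Lipschitz and Gateaux-differentiable. The derivative $T=d\Exp(u)$ is determined by
\begin{equation}\label{eq:T}
w(Th)+(Th)w=\xi h+h\xi\ ,
\end{equation}
and $\scal h{Th}>0$ for all $h\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item If $\xi=\Exp(u)$, then $\eta=w-u$ is a solution, by Eq.~\eqref{eq:jordan}. Conversely, let $\xi\ge0$ admit a solution $\eta$. The kernel projection $p$ of $\xi$ satisfies $p\sigma p=0$, so $\xi$ is faithful and $\eta$ is unique. By Prop.~\ref{prop:mod}.\ref{mod2}, $\xi^{1/2}\eta\xi^{1/2}=2\int\xi^{it}\sigma\xi^{-it}\beta(dt)\ge0$, whence $\eta\ge0$. For $u=(\xi-\eta)/2$ we have $u^2+\sigma=((\xi+\eta)/2)^2$, that is, $\Exp(u)=\xi$. The uniqueness of $\eta$ gives that of $u$.

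If $\xi\ge\varepsilon\Omega$, then $\Omega^{1/2}=b\xi^{1/2}$ with $b\in\M$. Thus $\sigma=\xi^{1/2}(b^*\Omega b)\xi^{1/2}$, and Prop.~\ref{prop:mod}.\ref{mod2} provides $\eta$.

\item Let $u'=u+th$. By Eq.~\eqref{eq:diff}, the quotient $z=(\xi'-\xi)/t$ solves $w'z+zw=\xi'h+h\xi$. Apply Prop.~\ref{prop:mod}.\ref{mod4} to each of the two terms, with $\nu$ a point mass, $Y=2h$, and $X=\xi'/2$ or $X=\xi/2$. It follows that $\norm z\le4\norm h$, and that $z$ tends to the solution of Eq.~\eqref{eq:T} as $t\to0$. Since $\xi$ is faithful, $T$ is injective.

Pairing Eq.~\eqref{eq:T} with $a\in\Msa$ gives
\begin{equation}\label{eq:Tstar}
T^*(wa+aw)=\xi a+a\xi\ .
\end{equation}
For $h=wa+aw$ we then have, by Eq.~\eqref{eq:jordan},
\begin{equation*}
\scal h{T^*h}=2\tr(a\xi aw)+\tr\left(a^2(\xi^2+\sigma)\right)\ge\norm{a\xi}^2\ge\tfrac14\norm{T^*h}^2\ .
\end{equation*}
Such $h$ are dense in $H$, so $1-T^*/2$ is a contraction. Its adjoint $1-T/2$ is then a contraction too, which means $\scal h{Th}\ge\frac14\norm{Th}^2$. \qedhere
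\end{enumerate}
\end{proof}

\section{Deformed exponential family based on $\Exp$}\label{sec:family}

We now consider $\rho=\rho(u)=\Omega^{1/2}\xi\,\Omega^{1/2}$, as in Eq.~\eqref{eq:model}, and the sets
\begin{equation*}
\Sigma=\left\{u\in H\mid\tr\rho(u)=1\right\}\ ,\qquad\mathcal P(\sigma)=\rho(\Sigma)\ .
\end{equation*}
Note that $\rho(0)=\sigma$. As $\Omega\le w$, there is a contraction $c=c(u)\in\M$ with $\Omega^{1/2}=cw^{1/2}$. Apply Prop.~\ref{prop:mod}.\ref{mod2} to $c^*bc$, where $b\in\Msa$. We obtain $a\in\Msa$ such that
\begin{equation}\label{eq:ab}
wa+aw=\Omega^{1/2}b\,\Omega^{1/2}\ ,\qquad\norm a_\infty\le\tfrac12\norm b_\infty\ .
\end{equation}
By Eq.~\eqref{eq:Tstar}, the Gateaux derivative $d\rho(u)h=\Omega^{1/2}(Th)\Omega^{1/2}$ satisfies
\begin{equation}\label{eq:drho}
\tr\left(b\,d\rho(u)h\right)=\scal{\xi a+a\xi}h\ .
\end{equation}

\begin{proposition}\label{prop:K}
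\begin{enumerate}
\item The map $\rho\colon H\to L^1$ is injective, has faithful values, and is continuously Fr\'echet-differentiable.
\item For each $u\in H$ there is exactly one real number $K(u)$ with $u-K(u)\Omega\in\Sigma$. The functional $K$ is continuously Fr\'echet-differentiable. Its gradient is the \emph{escort} $T^*\Omega/\scal\Omega{T\Omega}$, where $T$ is computed at $u-K(u)\Omega$.
\item The map $u\mapsto\rho(u-K(u)\Omega)$ is a bijection from $H_0=\left\{u\in H\mid\scal\Omega u=0\right\}$ onto $\mathcal P(\sigma)$. This set contains every state $\rho$ with $\varepsilon\sigma\le\rho\le\varepsilon^{-1}\sigma$ for some $\varepsilon>0$. It is norm dense in the set of all states.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item The first two claims follow from Prop.~\ref{prop:exp}.\ref{exp1} by cancellation. Let $\norm b_\infty\le1$, and let $a,a'$ solve Eq.~\eqref{eq:ab} at $u,u'$. Then
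\begin{equation*}
w(a'-a)+(a'-a)w=-(w'-w)a'-a'(w'-w)\ ,
\end{equation*}
so $\norm{(a'-a)w}\le\norm{w'-w}$ by Prop.~\ref{prop:mod}.\ref{mod1}. For every $y\in\M$ it follows that
\begin{equation*}
\norm{a'\xi'-a\xi}\le\norm{\xi'-\xi}+\norm{\xi-wy}+\norm y_\infty\norm{w'-w}\ .
\end{equation*}
Since $w\M$ is dense, the left-hand side tends to $0$ as $u'\to u$, uniformly in $b$. By Eq.~\eqref{eq:drho}, $d\rho$ is continuous in the operator norm.

\item The function $M(\kappa)=\tr\rho(u-\kappa\Omega)=\scal\Omega{\Exp(u-\kappa\Omega)}$ has derivative $-\scal\Omega{T\Omega}<0$. It is at least $\scal\Omega u-\kappa$, so it tends to $+\infty$ as $\kappa\to-\infty$. The trace of the second identity in Eq.~\eqref{eq:jordan}, taken at the point $u-\kappa\Omega$, gives
\begin{equation*}
2\kappa M(\kappa)=1+2\scal\xi u-\norm\xi^2\le1+\norm u^2\ .
\end{equation*}
Hence $M(\kappa)\to0$ as $\kappa\to+\infty$, and $M$ takes the value $1$ exactly once. The rest follows from the implicit function theorem.

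\item Each line parallel to $\Omega$ meets both $H_0$ and $\Sigma$ exactly once. A state comparable with $\sigma$ has the form $\Omega b\Omega$ with $\varepsilon\le b\le\varepsilon^{-1}$, and $\xi=\Omega^{1/2}b\,\Omega^{1/2}\ge\varepsilon\Omega$ lies in the range of $\Exp$. Such states are dense because $\Omega\M$ is dense in $L^2$. \qedhere
\end{enumerate}
\end{proof}

Thus $\mathcal P(\sigma)$ is a Hilbert manifold with a global chart onto $H_0$. We identify it with the $C^1$ hypersurface $\Sigma$.

\begin{remark}
If $\M=L^\infty(\mu)$ and $\sigma=1$, then $\rho(u)=u+\sqrt{1+u^2}$. The set $\mathcal P(\sigma)$ and its chart are those of \cite[Sec.~5]{MP} for $A(x)=2x^2/(1+x^2)$. In that case $T^*\Omega=A(\rho)$, so the gradient of $K$ is the usual escort density.
\end{remark}

\section{Divergences}\label{sec:div}

For faithful $\rho',\rho\in L^1_+$ and $\Delta=\Delta(\rho',\rho)$, the $\alpha$-divergence is the quasi-entropy, in the sense of D.~Petz \cite{Pe85},
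\begin{equation*}
D_\alpha(\rho'\Vert\rho)=\scal{\rho^{1/2}}{f_\alpha(\Delta)\rho^{1/2}}\ ,\qquad f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}\ ,
\end{equation*}
with limits taken at $\alpha=0,1$. One has $D_\alpha(\rho'\Vert\rho)=D_{1-\alpha}(\rho\Vert\rho')$. On states, $D_1$ is the relative entropy of H.~Araki \cite{Ar76,OP},
\begin{equation*}
S(\rho'\Vert\rho)=-\scal{\rho'^{1/2}}{\log\Delta(\rho,\rho')\,\rho'^{1/2}}\ .
\end{equation*}
Since $z=\rho'^{1/2}-\rho^{1/2}$ equals $(\Delta^{1/2}-1)\rho^{1/2}$, we can write
\begin{equation}\label{eq:DF}
D_\alpha(\rho'\Vert\rho)=\scal z{F_\alpha(\Delta)z}\ ,\qquad F_\alpha(x)=\frac{f_\alpha(x)}{(\sqrt x-1)^2}\ ,
\end{equation}
where $F_\alpha(1)=2$. The function $F_\alpha$ is continuous and strictly positive. So we have to control powers of $\Delta$ applied to $z$.

\subsection{Two operator inequalities}

In this subsection only, $u$ and $\Omega$ are bounded self-adjoint operators on some Hilbert space, and $\Omega$ is positive and invertible. We define $\sigma=\Omega^2$, $w$, $\xi$, $\rho$ by the previous formulas and put $B_s=\Omega^{1/2}e^{-sw}$. The solution of $w'z+zw=f$ is now $\int_0^\infty e^{-sw'}fe^{-sw}ds$. Therefore Eqs.~\eqref{eq:jordan} and \eqref{eq:diff} give, with $h=u'-u$,
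\begin{equation}\label{eq:laplace}
\rho=\int_0^\infty B_s(\xi^2+\sigma)B_s^*\ ds\ ,\qquad\rho'-\rho=\int_0^\infty B'_s(\xi'h+h\xi)B_s^*\ ds\ .
\end{equation}
In particular, $\rho$ is invertible. Each of the two summands $\xi^2$ and $\sigma$ in the first integral yields one inequality.

\begin{proposition}\label{prop:ineq}
\begin{enumerate}
\item $\displaystyle\int_0^\infty s^{2/3}B_s\xi^2B_s^*\ ds\le\rho^{2/3}$.
\item $\Omega^{1/2}w^{-1/3}\Omega^{1/2}\le34\,\rho^{1/3}$. Consequently, $\displaystyle\int_0^\infty s^{-2/3}B_s^*\rho^{-1/3}B_s\ ds\le81$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Let $Q(ds)=s^2B_s\xi^2B_s^*\,ds$. From $\xi^2\le4w^2$ and $w\ge\Omega$ we get
\begin{equation*}
\int Q(ds)\le\Omega^{1/2}\left(\int_0^\infty4s^2w^2e^{-2sw}\ ds\right)\Omega^{1/2}=\Omega^{1/2}w^{-1}\Omega^{1/2}\le1\ .
\end{equation*}
The function $r^{2/3}$ is operator concave, operator monotone, and zero at $0$. The operator Jensen inequality \cite{HP}, applied on $s\ge\varepsilon$ with $\varepsilon\downarrow0$, and Eq.~\eqref{eq:laplace} give
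\begin{equation*}
\int(s^{-2})^{2/3}\,Q(ds)\le\left(\int s^{-2}\,Q(ds)\right)^{2/3}\le\rho^{2/3}\ .
\end{equation*}

\item Let $Y=\Omega^{1/2}w^{-1/3}\Omega^{1/2}$ and $\gamma=\Gamma(1/3)=2.678\dots$ For vectors $x,y$,
\begin{equation*}
\gamma\scal y{Yx}=\int_0^\infty s^{-2/3}\scal{\Omega^{1/2}y}{B_s^*x}\ ds\ .
\end{equation*}
Fix $t>0$. Let $e_s$ be the spectral projection of $\Omega$ on $]0,(t/s)^{1/3}]$, and split the scalar product under the integral as
\begin{equation*}
\scal{\Omega^{1/2}e_sy}{B_s^*x}+\scal{\Omega^{-1/2}(1-e_s)y}{\Omega B_s^*x}\ .
\end{equation*}
The spectral theorem, and Eq.~\eqref{eq:laplace} for the last relation, give
\begin{align*}
\int_0^\infty s^{-2/3}\Vert\Omega^{1/2}e_sy\Vert^2ds&=3t^{1/3}\norm y^2\ ,&
\int_0^\infty s^{-2/3}\norm{B_s^*x}^2ds&=\frac\gamma{2^{1/3}}\scal x{Yx}\ ,\\
\int_0^\infty s^{-4/3}\Vert\Omega^{-1/2}(1-e_s)y\Vert^2ds&=3t^{-1/3}\norm y^2\ ,&
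\int_0^\infty\norm{\Omega B_s^*x}^2ds&\le\scal x{\rho x}\ .
\end{align*}
Apply the Cauchy-Schwarz inequality to each part. As $3\cdot2^{-1/3}<\gamma$ and $\sqrt3<\gamma$,
\begin{equation*}
\norm{Yx}\le t^{1/6}\scal x{Yx}^{1/2}+t^{-1/6}\scal x{\rho x}^{1/2}\ .
\end{equation*}
Thus $Y^2\le2t^{1/3}Y+2t^{-1/3}\rho$. Since $2t^{1/3}Y\le\frac12Y^2+2t^{2/3}$, we arrive at
\begin{equation*}
Y^2\le4\left(t^{2/3}+t^{-1/3}\rho\right)\ ,\qquad t>0\ .
\end{equation*}

Let $p_n$, $n\in\mathbb Z$, be the spectral projection of $\rho$ on $]64^{n-1},64^n]$. The choice $t=64^n$ gives $\norm{Yp_n}_\infty\le\sqrt8\cdot4^n$. Because $Y$ is self-adjoint,
\begin{equation*}
\norm{p_mYp_n}_\infty\le\sqrt8\cdot4^{\min(m,n)}=\sqrt8\cdot2^{-\vert m-n\vert}\,2^m2^n\ .
\end{equation*}
Summing over $m,n$ and using $\sum_j2^{-\vert j\vert}=3$, we conclude that
\begin{equation*}
\scal x{Yx}\le3\sqrt8\sum_n4^n\norm{p_nx}^2\le34\scal x{\rho^{1/3}x}\ .
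\end{equation*}
Passing to inverses gives $\Omega^{1/2}\rho^{-1/3}\Omega^{1/2}\le34\,w^{1/3}$. The integral in the statement is then at most $34\int_0^\infty s^{-2/3}w^{1/3}e^{-2sw}ds=34\cdot2^{-1/3}\gamma<81$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Bound on the divergences}

We return to an arbitrary $\M$ with a faithful state $\sigma$.

\begin{theorem}\label{th:div}
Let $u,u'\in H$, $\rho=\rho(u)$, and $\rho'=\rho(u')$.
\begin{enumerate}
\item\label{div1} For $\vert r\vert\le1/6$,
\begin{equation}\label{eq:main}
\norm{\Delta(\rho',\rho)^r\left(\rho'^{1/2}-\rho^{1/2}\right)}\le18\norm{u'-u}\ .
\end{equation}
\item\label{div2} There is an absolute constant $C$ such that
\begin{equation*}
D_\alpha(\rho'\Vert\rho)\le C\norm{u'-u}^2\ ,\qquad-\tfrac13\le\alpha\le\tfrac43\ .
\end{equation*}
In particular, any two states in $\mathcal P(\sigma)$ have finite relative entropy.
\item There is a faithful state $\sigma$ on $B(\ell^2)$ such that $D_\alpha$ takes the value $+\infty$ on $\mathcal P(\sigma)\times\mathcal P(\sigma)$ for every $\alpha\notin[-1/3,4/3]$.
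\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Suppose first that $\M$ has a faithful normal finite trace. We identify the $L^p$ with the tracial spaces, and assume that $u$, $u'$, $\Omega$, $\Omega^{-1}$ are bounded. Let $h=u'-u$ and
\begin{equation*}
k_1=\int_0^\infty\left(s^{1/3}\rho'^{-1/3}B'_s\xi'\right)h\left(s^{-1/3}B_s^*\rho^{-1/6}\right)ds\ .
\end{equation*}
Call the two brackets $V_s$ and $W_s$. Prop.~\ref{prop:ineq} says that $\int V_sV_s^*ds\le1$ and $\int W_sW_s^*ds\le81$. Hence, for each $k\in L^2$,
\begin{equation*}
\vert\tr(kk_1)\vert\le\left(\int\norm{kV_s}^2ds\right)^{1/2}\left(\int\norm{hW_s}^2ds\right)^{1/2}\le9\norm k\norm h\ ,
\end{equation*}
that is, $\norm{k_1}\le9\norm h$. The term $h\xi$ in Eq.~\eqref{eq:laplace} is treated by taking adjoints and exchanging the two points. The outcome is
\begin{equation*}
\rho'-\rho=\rho'^{1/3}k_1\rho^{1/6}+\rho'^{1/6}k_2\rho^{1/3}\ ,\qquad\norm{k_1},\norm{k_2}\le9\norm h\ .
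\end{equation*}
Put $z=\rho'^{1/2}-\rho^{1/2}$, so that $\rho'-\rho=\rho'^{1/2}z+z\rho^{1/2}$. Multiplying by $\rho^{-1/2}$ on the right, we get
\begin{equation*}
(1+\Delta^{1/2})z=\Delta^{1/3}k_1+\Delta^{1/6}k_2\ .
\end{equation*}
The exponents $r+1/3$ and $r+1/6$ lie in $[0,1/2]$, and $\Delta^\theta(1+\Delta^{1/2})^{-1}$ is a contraction for $\theta$ in that interval. This proves Eq.~\eqref{eq:main} in the present case.

In general we use the reduction theorem \cite[Theorem~2.1, Eq.~(2.3), Lemma~2.4]{HJX}. It provides a von Neumann algebra $\mathcal R\supseteq\M$, a faithful normal extension of the reference state, and an increasing sequence of subalgebras $\mathcal R_n$ with weak* dense union. Both $\M$ and the $\mathcal R_n$ are ranges of normal conditional expectations preserving the state. On each $\mathcal R_n$ the state has a bounded and boundedly invertible density with respect to a faithful normal finite trace.

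The spaces $L^p(\M)$ and $L^p(\mathcal R_n)$ are then subspaces of $L^p(\mathcal R)$, with the same products, the same $\tr$, and the same $\sigma$. So neither side of Eq.~\eqref{eq:main} depends on the algebra in which it is computed. The union of the $L^2(\mathcal R_n)$ is dense in $L^2(\mathcal R)$. Hence $(u,u')$ is a limit of pairs covered by the first case. By Prop.~\ref{prop:mod}.\ref{mod3}, the left-hand side of Eq.~\eqref{eq:main} is lower semicontinuous in $(u,u')$, and the inequality passes to the limit.

\item We have $f_\alpha''(x)=x^{\alpha-2}$ and $f_\alpha(1)=f'_\alpha(1)=0$. So, in the stated range,
\begin{equation*}
F_\alpha(x)\le F_{4/3}(x)+F_{-1/3}(x)\le C_0\left(x^{1/3}+x^{-1/3}\right)\ .
\end{equation*}
Now use Eq.~\eqref{eq:DF} and Item~\ref{div1} with $r=\pm1/6$.

\item Write $\ell^2=\mathbb C\oplus\bigoplus_{n\ge1}\mathbb C^2$. On the $n$-th block take, with $\varepsilon=4^{-n}$ and $d=e^{-n^2}$,
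\begin{equation*}
\Omega=\varepsilon\begin{pmatrix}1&0\\0&d\end{pmatrix},\qquad
u=\varepsilon\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad
u'=\varepsilon\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation*}
The corresponding blocks of $\rho$ and $\rho'$ are
\begin{equation*}
\varepsilon^2\begin{pmatrix}1&0\\0&d(\sqrt{1+d^2}-1)\end{pmatrix}
\quad\text{and}\quad\varepsilon^2N\ ,\qquad
N=\begin{pmatrix}\sqrt2&\sqrt d\\\sqrt d&d\sqrt{1+d^2}\end{pmatrix}.
\end{equation*}
The blocks of $\sigma$, $\rho$, $\rho'$ have trace at most $3\varepsilon^2$, and these numbers add up to $1/5$. So the entries of $\Omega$, $u$, $u'$ on the first summand $\mathbb C$ can be chosen to make all three states.

Let $4/3<\alpha\le2$. Then $N^\alpha\ge N^2/3$, $(N^2)_{22}\ge d$, and $d(\sqrt{1+d^2}-1)\le d^3$. The $n$-th block therefore contributes at least $\varepsilon^2d^{4-3\alpha}/3$ to $\scal{\rho^{1/2}}{\Delta^\alpha\rho^{1/2}}=\tr(\rho'^\alpha\rho^{1-\alpha})$, and the series diverges. The moments of $\Delta$ of higher order are then infinite as well. For $\alpha<-1/3$, exchange $\rho$ and $\rho'$. \qedhere
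\end{enumerate}
\end{proof}

\begin{remark}
The threshold $4/3$ is a non-commutative effect. In the commutative model both $q$ and $1/q$ are in $L^2(\mu)$, and H\"older's inequality makes $D_\alpha$ finite for $-1/2\le\alpha\le3/2$.
\end{remark}

\section{Hilbert bundle based on $\Exp$}\label{sec:bundle}

To each $\rho\in\mathcal P(\sigma)$ we attach the fiber
\begin{equation*}
\mathcal H_\rho=\left\{z\in H\mid\scal{\rho^{1/2}}z=0\right\}\ .
\end{equation*}
A curve of states is \emph{differentiable in quadratic mean} if its square root is differentiable in $L^2$. The velocity $z$ then belongs to the fiber. In the commutative case $2z/\sqrt\rho$ is the Fisher score, so $\mathcal H_\rho$ is an expression of $L^2_0(\rho)$.

\begin{theorem}\label{th:bundle}
Let $R(u)=\rho(u)^{1/2}$.
\begin{enumerate}
\item\label{b1} $R\colon H\to H$ is $\sqrt2$-Lipschitz and Gateaux-differentiable at every point, and $(u,h)\mapsto dR(u)h$ is continuous. In particular, each curve of $\mathcal P(\sigma)$ that is differentiable in the chart is differentiable in quadratic mean.
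\item For every $u\in\Sigma$, the derivative $dR(u)$ maps the tangent space $T_u\Sigma$ injectively onto a dense subspace of $\mathcal H_{\rho(u)}$.
\item Let $-1/3<\alpha<4/3$. If $h_t\to h$ in $H$ as $t\to0$, then
\begin{equation*}
D_\alpha\big(\rho(u+th_t)\Vert\rho(u)\big)=\frac{t^2}2\,g_\alpha(u;h)+o(t^2)\ .
\end{equation*}
Here, with $z=dR(u)h$ and $\Delta=\Delta(\rho(u),\rho(u))$,
\begin{equation*}
g_\alpha(u;h)=\scal z{\frac{(1+\Delta^{1/2})^2}{m_\alpha(\Delta)}\,z}\ ,\qquad
m_\alpha(x)=\frac{\alpha(1-\alpha)(x-1)^2}{(x^\alpha-1)(x^{1-\alpha}-1)}\ ,
\end{equation*}
and $m_0(x)=m_1(x)=(x-1)/\log x$. The quadratic form $g_\alpha(u;\cdot)$ is positive definite, and $g_\alpha$ is jointly continuous in $(u,h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Recall that $\Omega^{1/2}=cw^{1/2}$. Since $(c'-c)w=c'(w^{1/2}-w'^{1/2})w^{1/2}$ and $w\M$ is dense, the map $(u,k)\mapsto c(u)k$ is continuous from $H\times L^2$ to $L^2$. By taking adjoints, so is $(u,k)\mapsto kc(u)^*$. Prop.~\ref{prop:mod}.\ref{mod2} gives, for $k\in L^2$,
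\begin{equation}\label{eq:poisson}
\Omega^{1/2}k\,\Omega^{1/2}=\int c'w'^{is}(w'k+kw)w^{-is}c^*\ \beta(ds)\ .
\end{equation}
For $h\in H$ set
\begin{equation*}
X_s=cw^{is}\xi w^{-is}\ ,\qquad h^{(s)}=w'^{is}hw^{-is}\ .
\end{equation*}
Eq.~\eqref{eq:poisson} with $u'=u$ and $k=\xi$, together with Eq.~\eqref{eq:jordan}, shows that $\int X_sX_s^*\,\beta(ds)\le R^2$. By Prop.~\ref{prop:mod}.\ref{mod3} and dominated convergence, the functions $X_s$, $X'_s$, $h^{(s)}c^*$, $c'h^{(s)}$ depend continuously on $(u,u',h)$ as elements of $L^2(\beta;L^2)$. Prop.~\ref{prop:mod}.\ref{mod4} now shows that the equation
\begin{equation*}
R'z+zR=\int\left(X'_s\,h^{(s)}c^*+c'h^{(s)}X_s^*\right)\beta(ds)
\end{equation*}
has a unique solution $z(u,u',h)$. It is linear in $h$, jointly continuous, and of norm at most $\sqrt2\norm h$.

If $h=u'-u$, the right-hand side equals $\rho'-\rho$, by Eqs.~\eqref{eq:diff} and \eqref{eq:poisson}. The solution is then $R'-R$. Therefore
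\begin{equation*}
t^{-1}\left(R(u+th_t)-R(u)\right)=z(u,u+th_t,h_t)\longrightarrow z(u,u,h)
\end{equation*}
whenever $h_t\to h$. All the claims follow.

\item The vector $z=dR(u)h$ satisfies $Rz+zR=\Omega^{1/2}(Th)\Omega^{1/2}$, so $dR(u)$ is injective. Let $v\in H$ be orthogonal to its range. Choose $b_n\in\Msa$ such that $v_n=Rb_n+b_nR\to v$, and let $a_n$ correspond to $b_n$ as in Eq.~\eqref{eq:ab}. By Eq.~\eqref{eq:drho},
\begin{equation*}
\xi a_n+a_n\xi=dR(u)^*v_n\longrightarrow0\ .
\end{equation*}
Prop.~\ref{prop:mod}.\ref{mod1} gives $a_n\xi\to0$, hence also $\xi a_n\to0$. Consequently,
\begin{equation*}
\xi\,\Omega^{1/2}(b_nR)R=\xi(wa_n+a_nw)\xi\,\Omega^{1/2}\longrightarrow0
\end{equation*}
in measure. On the other hand, $b_nR=Pv_n\to Pv$, where $P$ is attached to the pair $(R,R)$. Thus $\xi\Omega^{1/2}(Pv)R=0$. Cancelling the faithful factors, we get $Pv=0$ and $v=0$.

So the range of $dR(u)$ is dense in $H$, and it meets the closed hyperplane $\mathcal H_\rho$ in a dense subspace. Since $\tr\rho=\norm R^2$, this intersection is the image of $T_u\Sigma$.

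\item Let $z_t=t^{-1}(R(u+th_t)-R(u))$, and let $\nu_t$ be the spectral measure of $\Delta(\rho(u+th_t),\rho(u))$ at $z_t$. By Item~\ref{b1} and Prop.~\ref{prop:mod}.\ref{mod3}, $\nu_t$ converges weakly to the spectral measure $\nu$ of $\Delta$ at $z$. By Eq.~\eqref{eq:main}, the integrals $\int(x^{1/3}+x^{-1/3})\,d\nu_t$ are bounded. In the open range of $\alpha$ we have $F_\alpha(x)=o(x^{1/3}+x^{-1/3})$ at $0$ and at $+\infty$. Uniform integrability and Eq.~\eqref{eq:DF} give
\begin{equation*}
t^{-2}D_\alpha\big(\rho(u+th_t)\Vert\rho(u)\big)=\int F_\alpha\ d\nu_t\longrightarrow\int F_\alpha\ d\nu\ .
\end{equation*}
As $z$ is self-adjoint, $\nu$ is invariant under $x\mapsto1/x$. The formula for $g_\alpha$ follows from the identity $F_\alpha(x)+F_\alpha(1/x)=(1+\sqrt x)^2/m_\alpha(x)$.

The form is positive definite because $F_\alpha>0$ and $dR(u)$ is injective. In the limit we also have $\Vert\Delta^{\pm1/6}z\Vert\le18\norm h$. The same uniform integrability argument, along a convergent sequence $(u_n,h_n)$, then proves continuity. \qedhere
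\end{enumerate}
\end{proof}

\begin{remark}
For a density matrix with eigenvalues $p_i$ and velocity $\dot\rho$, the form $g_\alpha$ is $\sum_{i,j}\vert\dot\rho_{ij}\vert^2/(p_j\,m_\alpha(p_i/p_j))$. This is the Wigner-Yanase-Dyson monotone metric, and for $\alpha=0,1$ the Bogoliubov-Kubo-Mori metric \cite{Ha,Pe96}. In the commutative case all of them reduce to the Fisher metric.
\end{remark}

\section{Balanced chart}\label{sec:newton}

For the chart $q-1+\log q$ we give a non-commutative meaning to each of the two terms. The model space is the closure $G$ of $\Msa\Omega$ in $L^2$, with the real scalar product $(x,y)=\operatorname{Re}\scal xy$. It is the completion of the observables in the norm $\tr(\sigma a^2)^{1/2}$. Let $G_0$ be the orthogonal complement of $\Omega$ in $G$.

Define $\mathcal N(\sigma)$ as the set of faithful states $\rho$ with the following two properties.
\begin{itemize}
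\item[(M)] There is $m=m(\rho)\in G$ such that $\tr(\rho a)=(m,a\Omega)$ for all $a\in\Msa$. Equivalently, $\tr(\rho a)^2\le C_\rho\tr(\sigma a^2)$ on $\Msa$.
\item[(L)] $\Omega$ is in the domain of $\log\Delta(\rho,\sigma)$. We put $\ell=\ell(\rho)=\log\Delta(\rho,\sigma)\,\Omega$.
\end{itemize}
The \emph{balanced chart} is
\begin{equation*}
s(\rho)=m-\Omega+e\ ,\qquad e=\ell-(\Omega,\ell)\,\Omega\ .
\end{equation*}
For matrices, $\ell=(\log\rho-\log\sigma)\Omega$, and $m=X\Omega$ where $X\sigma+\sigma X=2\rho$. For a density $q$ one has $m=q$ and $\ell=\log q$, and we recover the manifold of \cite{N12}.

We need H.~Araki's theory of bounded perturbations \cite{Ar73}; see also \cite[Ch.~12]{OP} and \cite{DJP}. For $a\in\Msa$, the maximum $\Psi(a)$ of $\tr(\rho a)-S(\rho\Vert\sigma)$ over the states is attained at a unique faithful state $\sigma_a$. The function $\Psi$ is convex, continuous, and Gateaux-differentiable with derivative $\sigma_a$. Moreover,
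\begin{equation}\label{eq:araki}
\begin{split}
S(\rho\Vert\sigma_a)&=S(\rho\Vert\sigma)-\tr(\rho a)+\Psi(a)\ ,\\
\log\Delta(\sigma_a,\sigma)&=\log\Delta(\sigma,\sigma)+a-\Psi(a)\ .
\end{split}
\end{equation}
We also use the lower semicontinuity of $S$ and Pinsker's inequality $\norm{\rho'-\rho}_1^2\le2S(\rho'\Vert\rho)$, see \cite[Ch.~5]{OP}.

\begin{theorem}\label{th:newton}
\begin{enumerate}
\item For $\rho,\rho'\in\mathcal N(\sigma)$ we have $\ell\in G$ and $S(\rho'\Vert\rho)=(m',\ell'-\ell)<\infty$. Consequently,
\begin{equation}\label{eq:pyth}
\norm{s(\rho')-s(\rho)}^2=\norm{m'-m}^2+\norm{e'-e}^2+2S(\rho'\Vert\rho)+2S(\rho\Vert\rho')\ .
\end{equation}
\item The map $s$ is a bijection from $\mathcal N(\sigma)$ onto $G_0$. The state $\rho\in L^1$ and the vectors $m,e\in G$ are $1$-Lipschitz functions of $s(\rho)$.
\item $\mathcal N(\sigma)$ is convex and contains $\mathcal P(\sigma)$. If $\Phi$ is a channel, i.e., the predual of a normal unital completely positive map, and $\Phi\sigma$ is faithful, then $\Phi(\mathcal N(\sigma))\subseteq\mathcal N(\Phi\sigma)$.
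\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The unitaries $U_t=\rho^{it}\sigma^{-it}\in\M$ satisfy $U_t\Omega=\Delta(\rho,\sigma)^{it}\Omega$ and $U_t^*\Omega=\Delta(\sigma,\sigma)^{it}U_{-t}\Omega$. Hence
\begin{equation*}
t^{-1}(U_t-1)\Omega\to i\ell\ ,\qquad t^{-1}(U_t^*-1)\Omega\to-i\ell\ .
\end{equation*}
Write $U_t=1-a_t+ib_t$ with $a_t,b_t\in\Msa$. Then $a_t\Omega/t\to0$ and $b_t\Omega/t\to\ell$, so that $\ell\in G$. Property (M) for $\rho'$ gives
\begin{equation*}
\tr(\rho'U_t)=1+it(m',\ell)+o(t)\ ,\qquad\tr\left(\rho'\vert U_t-1\vert^2\right)=2\tr(\rho'a_t)=o(t)\ .
\end{equation*}
The same holds for $U'_t$, with $\ell'$ in place of $\ell$. By the Cauchy-Schwarz inequality, the cross term $\tr(\rho'(U_t-1)(U'_t-1)^*)$ is $o(t)$. Therefore
\begin{equation*}
\scal{\rho'^{1/2}}{\Delta(\rho,\rho')^{it}\rho'^{1/2}}=\tr\left(\rho'U_t{U'_t}^*\right)=1+it(m',\ell-\ell')+o(t)\ .
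\end{equation*}

The left-hand side is the characteristic function of a random variable $Z$ with $\mathrm E[e^Z]=1$ and $\mathrm E[Z]=-S(\rho'\Vert\rho)$. Integrating its imaginary part over $[0,2\tau]$, we find
\begin{equation*}
\lim_{\tau\to0}\mathrm E\left[Z\left(\frac{\sin\tau Z}{\tau Z}\right)^2\right]=(m',\ell-\ell')\ .
\end{equation*}
The positive part of $Z$ is integrable. By Fatou's lemma the negative part is integrable too, and the limit equals $\mathrm E[Z]$.

Finally, $m'-m$ is orthogonal to $\Omega$. So the sum of the two relative entropies is $(m'-m,e'-e)$, which gives Eq.~\eqref{eq:pyth}.

\item Injectivity and the Lipschitz bounds follow from Eq.~\eqref{eq:pyth} and $\norm{\rho'-\rho}_1\le\norm{m'-m}$. Let $v\in G_0$. On the space $\M_0$ of those $a\in\Msa$ with $\tr(\sigma a)=0$, consider
\begin{equation*}
J(a)=\Psi(a)+\tfrac12\norm{a\Omega-v}^2\ .
\end{equation*}
Here $\Psi(a)=S(\sigma\Vert\sigma_a)\ge0$. On each finite-dimensional subspace $V\subseteq\M_0$, the function $J$ has a minimizer $a_V$. The state $\rho_V=\sigma_{a_V}$ satisfies
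\begin{equation}\label{eq:euler}
\tr(\rho_Vb)=(v-a_V\Omega,b\Omega)\ ,\qquad b\in V\ .
\end{equation}
If $V\subseteq W$, Eq.~\eqref{eq:araki} and Eq.~\eqref{eq:euler} for $W$ give
\begin{equation*}
J(a_V)-J(a_W)=S(\rho_W\Vert\rho_V)+\tfrac12\norm{(a_V-a_W)\Omega}^2\ .
\end{equation*}
The net $J(a_V)$ is decreasing and non-negative. Hence the nets $\rho_V$, $a_V\Omega$, $\Psi(a_V)$ are Cauchy. They converge to a state $\rho$, a vector $e\in G_0$, and a number $\psi$.

By lower semicontinuity $S(\sigma\Vert\rho)\le\psi$, so $\rho$ is faithful. The limit of Eq.~\eqref{eq:euler} is property (M), with $m=\Omega+v-e$. By Eq.~\eqref{eq:araki},
\begin{equation*}
\Omega=\left(\log\Delta(\rho_V,\sigma)+i\right)^{-1}\left(a_V\Omega-\Psi(a_V)\Omega+i\Omega\right)\ .
\end{equation*}
Take a sequence of subspaces along which the three nets tend to their limits, and apply Prop.~\ref{prop:mod}.\ref{mod3}. We obtain property (L), with $\ell=e-\psi\Omega$. Thus $s(\rho)=v$.

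\item Let $\Delta=\Delta(\rho,\sigma)$ for a faithful state $\rho$. Since $\M\Omega$ is a core for $\Delta^{1/2}$, for $t>0$ we have
\begin{equation*}
I_t=\scal\Omega{(\Delta+t)^{-1}\Omega}=\sup_{a\in\M}\left\{2\operatorname{Re}\tr(\sigma a)-\tr(\rho aa^*)-t\tr(\sigma a^*a)\right\}\ .
\end{equation*}
The function $\int_0^1(x+t)^{-1}\log(1/t)\,dt$ is asymptotic to $\frac12\log^2x$ as $x\to0$, and bounded away from $x=0$. As $\Omega$ is in the domain of $\Delta^{1/2}$, property (L) is equivalent to $\int_0^1I_t\log(1/t)\,dt<\infty$.

The variational formula shows that $I_t$ is convex in $\rho$. By the Schwarz inequality for completely positive maps, $I_t$ does not increase when $\Phi$ is applied to both states. Property (M) is preserved by mixtures and, by the same inequality, by channels. The state $\Phi\rho$ is faithful because $\rho$ and $\Phi\sigma$ are.

If $\rho\in\mathcal P(\sigma)$, then $\vert\tr(\rho a)\vert\le\norm\xi\Vert\Omega^{1/2}a\Omega^{1/2}\Vert\le\norm\xi\norm{a\Omega}$ for $a\in\Msa$, which is (M). Property (L) follows from $D_{-1/3}(\rho\Vert\sigma)<\infty$, see Theorem~\ref{th:div}.\ref{div2}. \qedhere
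\end{enumerate}
\end{proof}

\section{Final remarks}

Both leading examples of \cite{MP} survive on any von Neumann algebra with a faithful normal state. The Kaniadakis exponential gives a manifold which is differentiable in quadratic mean and carries the monotone metrics $g_\alpha$, $-1/3<\alpha<4/3$, at every point. The balanced chart gives a set which is closed under mixtures and channels, with mixture and exponential coordinates in duality. Neither construction requires the coordinates to be self-adjoint observables affiliated with $\M$, or the deformed exponential to be operator monotone.

Some questions remain open. We do not know whether $\mathcal P(\sigma)$ is convex, nor whether the inverse of the balanced chart is Gateaux-differentiable at every point. Other deformed exponentials with linear growth have not been treated. As in the commutative case, the metrics are in general weaker than the norm of the model space, and we have not studied covariant derivatives.

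\end{document}
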